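# Sharp worst-case convergence rates of the semismooth Newton method for the regularized two membranes problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case speed of the undamped semismooth Newton method for the regularized contact problem between two membranes with constant tensions $\mu_1,\mu_2$. The regularization parameter $\gamma$ is fixed during the iteration, the loads are in $L^2$, the starting point is arbitrary, and strict complementarity is not assumed. In a planar domain $\Omega$, the worst-case error reduction in $n$ steps, counted from the second iterate, is $((b+o(1))\log n/n)^n$, with the exact constant $b=\gamma(\mu_1^{-1}+\mu_2^{-1})|\Omega|/(4\pi)$. In every dimension we also find the worst-case number of steps, up to constant factors, jointly in $\gamma$ and the tolerance, for $\gamma$ bounded away from zero and tolerances below a threshold depending only on $\Omega$. The planar superlinear upper bound extends, uniformly in the mesh, to monotone mass-lumped linear finite elements.

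**Keywords:** Unilateral contact; Elastic membranes; Semismooth Newton method; Global superlinear convergence; Iteration complexity

## 1 Introduction

Two elastic membranes that are pressed together touch on a set which is part of the solution, and their equilibrium is described by a variational inequality [2]. A common way to compute it is to regularize the contact condition with a parameter $\gamma$ and apply a semismooth Newton method (SSNM) [3, 4]. Zhang, Yan and Ran [1, Theorem 4.2] showed that this iteration converges in function space for every $\gamma$. Their theorem gives no rate. It follows the analysis of the obstacle problem by Ito and Kunisch [3], who also proved local superlinear convergence, without an explicit rate.

Explicit local orders and mesh independence for semismooth Newton methods are usually derived from a strict complementarity assumption [5, 6]. Global rates are available for an adaptively regularized iteration [7], and algebraic rates for optimal stopping with an increasing penalty are given in [11]. Papadopoulos and Hintermüller [8] showed that, for discrete obstacle problems without regularization, the active set recedes only layer by layer. The quantitative work closest to ours is that of Cui, Wei and Yang [9] and Zhou [10]. For the obstacle problem associated with PageRank, they bound the number of active-set rounds by the square root of the condition number, up to logarithms. A bound of that kind would suggest about $\sqrt\gamma\,L$ steps here for an error reduction $e^{-L}$, and it would not detect superlinear convergence.

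We keep the iteration of [1] unchanged and determine its worst-case behaviour. In the plane we prove an explicit global superlinear estimate and show that its leading constant is exact. In every dimension we prove matching upper and lower bounds for the number of steps as a function of both $\gamma$ and the tolerance. These bounds cover the slow initial phase, the superlinear phase and the transition between them. All results concern fixed $\gamma$ and exact linear solves. We do not analyse the path-following update of [1].

Several ingredients come from earlier work. The monotonicity of the iterates is from [1, 3]. Blocks of active-set steps are used in [9]. Our determinant estimate is a variant of the information-gain argument in [13]. Our logarithmic test function is of Moser's type [14]. The receding layers in the lower bound are a continuous counterpart of those in [8].

Section 2 states the problem and the results. Section 3 reduces the iteration to a scalar one and derives an energy identity. Sections 4 and 5 prove the upper and lower bounds, and Sect. 6 treats finite elements.

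## 2 Problem setting and main results

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded connected Lipschitz domain with boundary $\Gamma$. The setting of [1] is a convex domain with $d=2$. We write $\langle\cdot,\cdot\rangle_A$ and $\|\cdot\|_A$ for the inner product and norm of $L^2(A)$, and omit $A$ if $A=\Omega$. We put $a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx$.

Let $\mu_1,\mu_2,\gamma>0$, let $f_1,f_2,\bar\lambda\in L^2(\Omega)$, and let $0\le g\in H^{1/2}(\Gamma)$. Denote by $H^1_g(\Omega)$ the functions in $H^1(\Omega)$ with trace $g$. The regularized problem is to find $(u_1,u_2,\lambda)\in H^1_g(\Omega)\times H^1_0(\Omega)\times L^2(\Omega)$ such that
$$-\mu_1\Delta u_1-\lambda=f_1,\qquad-\mu_2\Delta u_2+\lambda=f_2,\tag{2.1}$$
$$\lambda=\max\bigl(0,\bar\lambda-\gamma(u_1-u_2)\bigr).\tag{2.2}$$
This is the optimality system of a uniformly convex functional, so it has a unique solution $(u_{1\gamma},u_{2\gamma},\lambda_\gamma)$.

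**Algorithm 1 (SSNM, [1]).** Choose $(u_1^{(0)},u_2^{(0)})\in H^1_g(\Omega)\times H^1_0(\Omega)$. For $k=1,2,\dots$:

1. Set $A_k=\{\bar\lambda-\gamma(u_1^{(k-1)}-u_2^{(k-1)})>0\}$.
2. Obtain $(u_1^{(k)},u_2^{(k)},\lambda^{(k)})$ from (2.1) and the linear relation $\lambda^{(k)}=\chi_{A_k}\bigl(\bar\lambda-\gamma(u_1^{(k)}-u_2^{(k)})\bigr)$.

With $B_1$ the unit ball, put
$$\kappa=\mu_1^{-1}+\mu_2^{-1},\qquad\beta=\kappa\gamma,\qquad b=(2\pi)^{-d}|B_1||\Omega|\beta^{d/2}.$$
Thus $b$ is the Weyl approximation to the number of Dirichlet eigenvalues below $\beta$. In the plane, $b=\beta|\Omega|/(4\pi)$. We measure the squared error in $H^1\times H^1\times L^2$ by
$$E_k=\kappa\Bigl(\sum_{i=1}^2\mu_i\|\nabla(u_i^{(k)}-u_{i\gamma})\|^2+\gamma^{-1}\|\lambda^{(k)}-\lambda_\gamma\|^2\Bigr).$$
We shall see that $E_k$ is nonincreasing for $k\ge2$ and that, for every starting point,
$$E_2\le\beta\|(u_{1\gamma}-u_{2\gamma}-\bar\lambda/\gamma)^+\|^2.\tag{2.3}$$
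For fixed $\Omega,\mu_1,\mu_2,\gamma$, define the worst-case reduction and the worst-case number of steps by
$$W_n=\sup\frac{E_{n+2}}{E_2},\qquad\mathcal N(L)=\min\{n:W_n\le e^{-L}\}.$$
The supremum is over all $f_1,f_2,g,\bar\lambda$ and all starting points with $E_2>0$.

**Theorem 2.1** *Let $d=2$, $\gamma>0$ and $h(s)=\log(1+1/s)+s^{-1}\log(1+s)$. For all data, every starting point and every $n\ge1$,*
$$E_{n+3}\le(1+2b)\Bigl(2\sinh\frac{h(n/b)}2\Bigr)^{2n}E_2.\tag{2.4}$$
*The rate and its constant are exact, in the sense that*
$$\lim_{n\to\infty}\frac n{\log n}\,W_n^{1/(2n)}=b.\tag{2.5}$$

**Theorem 2.2** *Let $d\ge1$ and*
$$\Phi(L,b)=\begin{cases}\dfrac{b^{1/d}L^{1-1/d}}{\log(eb/L)},&L\le b,\\[3mm]\dfrac{L}{\log(eL/b)},&L\ge b.\end{cases}$$
*There are $c,L_0>0$ depending only on $\Omega$, and $C$ depending only on $d$, such that*
$$c\,\Phi(L,b)\le\mathcal N(L)\le C\,\Phi(L,b)\qquad\text{for all }b\ge1,\ L\ge L_0.$$

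The lower bounds in both theorems use only data with $g=0$, $\bar\lambda=f_2=0$ and $f_1\in C_c^\infty(\Omega)$. These data and the starting points depend on $\gamma$ and on $n$ or $L$. Proposition 5.3 gives a single planar problem, with bounded data, on which $\log(1/E_k)\sim2k\log k$.

## 3 Equivalent reformulations

The index $k=\infty$ will refer to the solution of (2.1)–(2.2), and $E_\infty=0$. Set
$$w_k=u_1^{(k)}-u_2^{(k)},\qquad y_k=w_k-\bar\lambda/\gamma,\qquad F=f_1/\mu_1-f_2/\mu_2.$$
Then $A_{k+1}=\{y_k<0\}$. With $A_\infty=\{y_\infty<0\}$, we have $\lambda^{(k)}=-\gamma\chi_{A_k}y_k$ and
$$-\Delta w_k+\beta\chi_{A_k}y_k=F\qquad(1\le k\le\infty).$$
Subtracting two of these equations gives
$$(-\Delta+\beta\chi_{A_j})(w_j-w_i)=\beta(\chi_{A_i}-\chi_{A_j})y_i.\tag{3.1}$$

Let $q_k(u,v)=a(u,v)+\beta\langle u,v\rangle_{A_k}$ and $q_k(v)=q_k(v,v)$. Let $G_A=(-\Delta+\beta\chi_A)^{-1}$ with zero boundary values, and $G=G_\emptyset$. By the maximum principle, $G_A$ preserves positivity, and $G_A\varphi\ge G_\Omega\varphi$ for $\varphi\ge0$. Let $\omega_1\le\omega_2\le\cdots$ be the Dirichlet eigenvalues of $-\Delta$. Finally, put
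$$\delta_k=w_{k+1}-w_k,\quad D_k=A_k\setminus A_{k+1},\quad\sigma_k=\chi_{D_k}y_k,\quad\alpha_k=q_{k+1}(\delta_k),\quad\rho_k=\beta\|\sigma_k\|^2.$$

**Proposition 3.1** (cf. [1, 3]) *For $k\ge1$ we have $w_k\le w_{k+1}\le w_\infty$. For $k\ge2$ we have $A_\infty\subset A_{k+1}\subset A_k$ and*
$$q_{k+1}(\delta_k,v)=\beta\langle\sigma_k,v\rangle\quad\forall v\in H^1_0(\Omega),\tag{3.2}$$
$$0\le\sigma_k\le\chi_{D_k}\delta_{k-1}.\tag{3.3}$$

*Proof* For any set $A$ and function $y$, we have $\chi_Ay\ge\chi_{\{y<0\}}y$. So the right side of (3.1) is nonnegative for $(i,j)=(k,k+1)$ and nonpositive for $(i,j)=(\infty,k)$. This orders the iterates, and hence the sets. Now (3.2) is a case of (3.1). On $D_k$ we have $y_{k-1}<0\le y_k$, which gives (3.3). □

**Proposition 3.2** *Let $2\le i<j\le\infty$ and $P=A_i\setminus A_j$. Then*
$$E_i-E_j=q_j(w_j-w_i)+\beta\|y_i\|_P^2=\beta\langle y_i,y_j\rangle_P\le\beta\langle\sigma_i,y_j\rangle.\tag{3.4}$$
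*In particular, (2.3) holds, and*
$$E_i-E_{i+1}=\alpha_i+\rho_i,\qquad E_i\le(1+\beta/\omega_1)\rho_i.\tag{3.5}$$
*If $A_2\subset A_1$, then (3.2), (3.4) and (3.5) also hold for the index $1$.*

*Proof* By (2.1), the function $\mu_1u_1^{(k)}+\mu_2u_2^{(k)}$ is the same for all $1\le k\le\infty$. The two displacement errors are therefore $(w_k-w_\infty)/(\kappa\mu_1)$ and $-(w_k-w_\infty)/(\kappa\mu_2)$. Since $A_\infty\subset A_i$, it follows that
$$E_i=q_\infty(w_\infty-w_i)+\beta\|y_i\|^2_{A_i\setminus A_\infty}.$$
The function $w_k$ minimizes $J_k(w)=a(w,w)-2\langle F,w\rangle+\beta\|w-\bar\lambda/\gamma\|_{A_k}^2$ over $H^1_g(\Omega)$. Hence
$$J_i(w_i)=J_j(w_i)+\beta\|y_i\|_P^2=J_j(w_j)+q_j(w_j-w_i)+\beta\|y_i\|_P^2.$$
Taking $j=\infty$ shows that $E_i=J_i(w_i)-J_\infty(w_\infty)$. The first equality in (3.4) follows for all $j$. Testing (3.1) with $w_j-w_i$ gives the second. The inequality holds because $y_j\ge0$ on $P$ and $y_i<0$ on $P\setminus D_i$.

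The second equality and $y_2\le y_\infty$ give (2.3). The case $j=i+1$ gives the identity in (3.5). Finally, with $v=w_\infty-w_i$,
$$E_i\le\beta\langle\sigma_i,\sigma_i+v\rangle\le\rho_i+\sqrt{\rho_i\beta/\omega_1}\,\|\nabla v\|\le\sqrt{\rho_i(1+\beta/\omega_1)E_i},$$
because $\rho_i+\|\nabla v\|^2\le E_i$. The restriction $i\ge2$ was used only to ensure $A_{i+1}\subset A_i$. □

## 4 Semismooth Newton method: upper bounds

We use the Li–Yau inequality [12],
$$\sum_{p=1}^n\omega_p\ge\frac{d}{d+2}\,\frac{4\pi^2n^{1+2/d}}{(|B_1||\Omega|)^{2/d}}.\tag{4.1}$$
It implies $\beta/\omega_p\le3(b/p)^{2/d}$. In this section, constants depend only on $d$.

For $2\le i<j\le\infty$, we measure the set released between steps $i$ and $j$ by
$$K(i,j)=\max_{0\ne v\in H^1_0(\Omega)}\frac{\beta\|v\|^2_{A_i\setminus A_j}}{q_j(v)}.$$
The maximum exists by compactness. Each point is released at most once, and this limits how many of these numbers can be large.

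**Proposition 4.1** *If $2\le i_1<j_1\le i_2<j_2\le\dots\le i_s<j_s\le\infty$, then*
$$\prod_{t=1}^s\bigl(1+K(i_t,j_t)\bigr)\le\prod_{p=1}^s(1+\beta/\omega_p).$$

*Proof* The sets $P_t=A_{i_t}\setminus A_{j_t}$ are disjoint, and we may discard those of measure zero. Let $v_t$ attain $K(i_t,j_t)$, with $q_{j_t}(v_t)=1$. The functions $\varphi_t=\chi_{P_t}v_t/\|v_t\|_{P_t}$ are orthonormal in $L^2(\Omega)$.

Put $M=I+\beta G$. Let $\psi$ be a linear combination of $\varphi_{t+1},\dots,\varphi_s$, so that $\psi$ vanishes outside $A_{j_t}$. For every $v\in H^1_0(\Omega)$,
$$\begin{aligned}\langle M(\varphi_t+\psi),\varphi_t+\psi\rangle&\ge1+\|\psi\|^2+2\beta\langle\varphi_t+\psi,v\rangle-\beta a(v,v)\\&\ge1+2\beta\langle\varphi_t,v\rangle-\beta q_{j_t}(v).\end{aligned}$$
For $v=\|v_t\|_{P_t}v_t$, the last expression equals $1+K(i_t,j_t)$.

The Gram determinant $\det(\langle M\varphi_t,\varphi_{t'}\rangle)$ is the product over $t$ of the squared $M$-distances from $\varphi_t$ to the span of its successors. It is therefore at least the left side of the claim. By the min–max principle, it is at most the product of the $s$ largest eigenvalues of $M$, which is the right side. □

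**Proposition 4.2** *Let $n\ge1$ and $t_n=n^{-1}\sum_{p=1}^n\log(1+\beta/\omega_p)$. Then*
$$E_{n+3}\le(1+\beta/\omega_1)\bigl(2\sinh(t_n/2)\bigr)^{2n}E_2.$$

*Proof* Put $K_l=K(l,l+1)$. By (3.2), $\alpha_l=\beta\langle\sigma_l,\delta_l\rangle\le\sqrt{\rho_lK_l\alpha_l}$, so $\alpha_l\le K_l\rho_l$. Since $q_l(v)=q_{l+1}(v)+\beta\|v\|_{D_l}^2$, (3.3) gives
$$\rho_l\le\beta\|\delta_{l-1}\|_{D_l}^2\le\frac{K_l}{1+K_l}\,\alpha_{l-1}\qquad(l\ge3).$$
Together with (3.5), these inequalities yield
$$E_{n+3}\le(1+\beta/\omega_1)\alpha_{n+2}\le(1+\beta/\omega_1)E_2\prod_{l=3}^{n+2}\frac{K_l^2}{1+K_l}.$$
We may assume that all these $K_l$ are positive. If $t=\log(1+K)$, then $K^2/(1+K)=4\sinh^2(t/2)$. The function $\log\sinh$ is increasing and concave on $(0,\infty)$. Jensen's inequality and Proposition 4.1 complete the proof. □

For $n$ smaller than $b$ we need to compare whole blocks of steps.

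**Proposition 4.3** *There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$ and $i\ge2$ be integers, and let $i+2m<j\le\infty$. Put*
$$T=E_i-E_{i+2m},\qquad T'=E_{i+2m}-E_j,\qquad x=\frac{16\,(K(i,j)+m^2)}{(m\log m)^2}.$$
*Then $T'\le36(\sqrt x+x^2)\,T$.*

*Proof* Put $K=K(i,j)$, $S=T+T'$ and $V=w_j-w_i$. We use the parameters
$$z=\frac{\sqrt{K+m^2}}m\ge1,\qquad\tau=\tfrac14\log m,\qquad r_0=m^{-3/2}z^{-2},\qquad r_1=e^\tau r_0,$$
so that $x=z^2/\tau^2$. Choose $m_0$ such that $\tau\ge1$ and $10\tau^3\le\sqrt m$ for $m\ge m_0$. For $i\le l<i+2m$ we have $0\le\delta_l\le V$, and we define the nonnegative numbers
$$M_l=\beta\langle\sigma_l,V\rangle,\qquad X_l=\beta\|V\|_{D_l}^2,\qquad Z_l=\beta\langle\delta_l,V\rangle_{A_{l+2}}.$$
By Proposition 3.2, with sums over these $l$,
$$q_j(V)\le S,\qquad\sum X_l\le KS,\qquad\sum(\alpha_l+\rho_l)=T.\tag{4.2}$$
Let $\mathcal I=\{i+m-1,\dots,i+2m-2\}$, which has $m$ elements.

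*Step 1: the numbers $Z_l$ have a small sum.* Since $M_l\le\sqrt{\rho_lX_l}$, (4.2) gives $\sum M_l\le\sqrt K\,S$. So $M_{l_0}\le zS$ for some $l_0\in\{i,\dots,i+m-1\}$. By (3.2) and (3.3),
$$M_l=q_{l+1}(\delta_l,V)\ge a(\delta_l,V)+M_{l+1}+Z_l.$$
We sum from $l_0$ to $i+2m-2$. By (3.4), $|a(w_{i+2m-1}-w_{l_0},V)|\le S$. Therefore
$$\sum_{l\in\mathcal I}Z_l\le M_{l_0}+S\le2zS.\tag{4.3}$$

*Step 2: a logarithmic energy estimate.* Fix $l\in\mathcal I$ and write $u=\delta_l$. Define
$$\Psi=\frac{V^2}{\max(u,r_0V)},\qquad\zeta_l=V\phi(u/V),\qquad\phi(r)=\min\{1,\tau^{-1}\log^+(r/r_0)\},$$
with $\Psi=\zeta_l=0$ where $V=0$. Both are Lipschitz, piecewise $C^1$ functions of $(u,V)$ that vanish at the origin. So they belong to $H^1_0(\Omega)$, and the chain rule applies on each piece.

On $\{u>r_0V\}$ put $\mathbf h=(V/u)\nabla u-\nabla V$, and put $\mathbf h=0$ elsewhere. Then
$$\nabla u\cdot\nabla\Psi=\begin{cases}|\nabla V|^2-|\mathbf h|^2&\text{on }\{u>r_0V\},\\ r_0^{-1}\nabla u\cdot\nabla V&\text{elsewhere},\end{cases}\qquad u\Psi=\min(V^2,uV/r_0).$$
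By (3.2), $q_{l+1}(u,\Psi)\ge0$. Splitting $A_{l+1}$ into $D_{l+1}$ and $A_{l+2}$, we obtain
$$\|\mathbf h\|^2\le S+r_0^{-1}\sqrt{\alpha_lS}+X_{l+1}+r_0^{-1}Z_l.$$
Moreover, $|\nabla\zeta_l|\le|\nabla V|+|\mathbf h|/\tau$ and $\zeta_l^2\le uV/r_0$. Hence
$$q_{l+2}(\zeta_l)\le4S+2\tau^{-2}\bigl(r_0^{-1}\sqrt{\alpha_lS}+X_{l+1}\bigr)+3r_0^{-1}Z_l.$$
Summing and using (4.2) and (4.3) gives
$$\sum_{l\in\mathcal I}q_{l+2}(\zeta_l)\le\bigl(4m+4\tau^{-2}m^2z^2+6m^{3/2}z^3\bigr)S\le m^2\tilde x\,S,\qquad\tilde x:=4x+x^{3/2}.\tag{4.4}$$

*Step 3: conclusion.* Let $l\in\mathcal I$. On $D_{l+1}\subset A_{i+1}$ we have $y_i<0$, and so $y_j\le V$ there. Thus (3.4) gives $T'\le E_{l+1}-E_j\le M_{l+1}$.

We have $\zeta_l=V$ wherever $\delta_l\ge r_1V$. By (3.3), it follows that $\sigma_{l+1}(V-\zeta_l)\le r_1\chi_{D_{l+1}}V^2$. Using (3.2),
$$T'\le q_{l+2}(\delta_{l+1},\zeta_l)+r_1X_{l+1}\le\sqrt{\alpha_{l+1}\,q_{l+2}(\zeta_l)}+r_1X_{l+1}.$$
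We average over $\mathcal I$. By (4.2), (4.4) and $r_1K\le m^{3/4}$,
$$T'\le\sqrt{\tilde xTS}+m^{-1/4}S.$$
The first term is at most $(\sqrt{\tilde x}+\tilde x)T+T'/4$. The second is at most $\sqrt x\,T+T'/2$, since $m^{-1/4}=e^{-\tau}\le\min(1/2,1/\tau)$. Consequently
$$T'\le4(\sqrt{\tilde x}+\tilde x+\sqrt x)T\le36(\sqrt x+x^2)T.\qquad\square$$

**Proposition 4.4** *There are $m_1$ and $C_1$ such that, for all integers $m\ge m_1$ and $B\ge1$,*
$$E_{2+2mB}\le\exp\Bigl(-B+\frac{C_1b}{(m\log m)^d}\Bigr)E_2.$$

*Proof* Put $k_t=2+2m(t-1)$ for $1\le t\le B+1$, and $k_{B+2}=\infty$. Let $T_t=E_{k_t}-E_{k_{t+1}}$, so that $T_1\le E_2$ and $T_{B+1}=E_{2+2mB}$. Let $\eta=(72e)^{-2}$ and $R=\eta(m\log m)^2/32$. Choose $m_1\ge m_0$ such that $R\ge m^2$ for $m\ge m_1$.

For $t\le B$, apply Proposition 4.3 with $(i,j)=(k_t,k_{t+2})$, and write $\widetilde K_t=K(k_t,k_{t+2})$. We have
$$36(\sqrt x+x^2)\le e^{-1}\max(1,x/\eta)^2,\qquad\frac x\eta=\frac{\widetilde K_t+m^2}{2R}\le\max\Bigl(1,\frac{\widetilde K_t}R\Bigr).$$
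Therefore
$$E_{2+2mB}\le e^{-B}E_2\prod_{t=1}^B\max(1,\widetilde K_t/R)^2.$$
Consider the indices $t$ of one parity for which $\widetilde K_t>R$, and let $s$ be their number. Proposition 4.1 applies to them. Since $R\ge2$, the product over these indices satisfies
$$\prod\frac{\widetilde K_t}R\le\prod_{p=1}^s\frac{1+3(b/p)^{2/d}}R\le\prod_{p\ge1}\max(1,Y/p)^{2/d}\le e^{2Y/d},\qquad Y=b(6/R)^{d/2}.$$
The last step uses $Y^p/p!\le e^Y$. Combining the two parities proves the claim. □

*Proof of the upper bounds in Theorem 2.1* Let $\hat\omega_p=4\pi(p-\frac12)/|\Omega|$. For $d=2$, (4.1) says that all partial sums of $\omega_p-\hat\omega_p$ are nonnegative. The function $\psi(\omega)=\log(1+\beta/\omega)$ is convex and decreasing, so the numbers $-\psi'(\omega_p)$ are positive and nonincreasing. Convexity and summation by parts give
$$\sum_{p\le n}\bigl(\psi(\hat\omega_p)-\psi(\omega_p)\bigr)\ge\sum_{p\le n}\bigl(-\psi'(\omega_p)\bigr)(\omega_p-\hat\omega_p)\ge0.$$
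The midpoint rule underestimates the integral of a convex function, so
$$nt_n\le\sum_{p\le n}\log\Bigl(1+\frac b{p-1/2}\Bigr)\le\int_0^n\log(1+b/s)\,ds=n\,h(n/b).$$
Also $\beta/\omega_1\le2b$. Proposition 4.2 now gives (2.4). Since $h(n/b)\sim b\log n/n$, the upper limit in (2.5) is at most $b$. □

*Proof of the upper bound in Theorem 2.2* Let $b,L\ge1$. In Proposition 4.4, take $B=\lceil(1+C_1)L\rceil$ and the least $m\ge m_1$ with $m\log m\ge(b/L)^{1/d}$. Then $\mathcal N(L)\le2mB$. This gives $\mathcal N(L)\le C\Phi(L,b)$ for $L\le b$, and $\mathcal N(L)\le CL$ for $L\ge b$. It remains to treat large $L/b$.

From $\log(1+s)\le4s^{1/4}$ we get $t_n\le11(b/n)^{1/(2d)}$. So, for $n\ge C_2b$ with $C_2$ large,
$$2\sinh(t_n/2)\le(en/b)^{-1/(4d)},\qquad1+\beta/\omega_1\le4b^2\le e^{n/(4d)}.$$
Proposition 4.2 then yields $W_{n+1}\le\exp\bigl(-\frac n{4d}\log(en/b)\bigr)$. Take $n=\lceil8dL/\log(eL/b)\rceil$. For large $L/b$ we have $n/b\ge\sqrt{eL/b}\ge C_2$, and hence $W_{n+1}\le e^{-L}$. □

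## 5 Semismooth Newton method: lower bounds

In this section $c$ and $C$ denote positive constants that may depend on $\Omega$ and may change from line to line. We first show that the order in which points leave the active set can essentially be prescribed.

**Proposition 5.1** *Let $N\ge3$. Let $D_1^*,\dots,D_N^*$ be disjoint sets of positive measure whose union is, up to a null set, an open set $O$ with $\overline O\subset\Omega$. Put*
$$O_l=\bigcup_{i\ge l}D_i^*,\qquad p_l=\beta G_{O_l}\chi_{D_l^*},\qquad\pi_l=\operatorname*{ess\,inf}_{D_{l-1}^*}p_l\quad(l\ge2).$$
*Let $c_*>0$ be a lower bound for the kernel of $G$ on $O\times O$. Then*
$$W_{N-2}\ge\frac{c_*\beta|D_1^*|}{1+\beta/\omega_1}\prod_{l=2}^N\pi_l^2.\tag{5.1}$$
*This remains true if the supremum defining $W_{N-2}$ is restricted to $g=0$, $\bar\lambda=f_2=0$ and $f_1\in C_c^\infty(\Omega)$.*

*Proof* Fix $\theta\in(0,1)$, put $O_{N+1}=\emptyset$, and define
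$$\hat\sigma_1=\chi_{D_1^*},\qquad\hat\delta_l=\beta G_{O_{l+1}}\hat\sigma_l,\qquad\hat\sigma_{l+1}=\theta\chi_{D_{l+1}^*}\hat\delta_l.\tag{5.2}$$
By the strong maximum principle [15, Theorem 8.19], $\hat\delta_l>0$ in $\Omega$. By the symmetry of $G_{O_l}$,
$$\int_\Omega\hat\sigma_l=\theta\langle p_l,\hat\sigma_{l-1}\rangle\ge\theta\pi_l\int_\Omega\hat\sigma_{l-1}.\tag{5.3}$$
Let $\hat y_1=\hat\sigma_l-\sum_{i<l}\hat\delta_i$ on $D_l^*$, and $\hat y_1=0$ outside $O$. Let $\hat y_{k+1}=\hat y_k+\hat\delta_k$. For $k\le N$ we then have
$$\hat y_k<0\text{ on }O_{k+1},\qquad\hat y_k>0\text{ on }O_1\setminus O_{k+1},\qquad\hat\sigma_k=\chi_{O_k}\hat y_k^+.\tag{5.4}$$

Take $v\in C_c^\infty(O)$, and run Algorithm 1 with
$$g=0,\quad\bar\lambda=f_2=0,\quad f_1=\mu_1(-\Delta v+\beta v),\quad u_1^{(0)}=-\operatorname{dist}(\cdot,\mathbb R^d\setminus O),\quad u_2^{(0)}=0.$$
Then $A_1=O$ and $y_1=v$. Thus $A_2\subset A_1$, and all active sets lie in $O$. By Proposition 3.2,
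$$\frac{E_N}{E_2}\ge\frac{E_N}{E_1}\ge\frac{\alpha_N}{(1+\beta/\omega_1)\rho_1}\qquad\text{if }\alpha_N>0.\tag{5.5}$$

Now let $v\to\hat y_1$ in $L^2(\Omega)$. We claim that $y_k\to\hat y_k$ in $L^2$ and $\chi_{A_k}\to\chi_{O_k}$ in measure for every $k\le N$. This is true for $k=1$. If it is true for $k$, then (5.4) gives $\chi_{A_{k+1}}\to\chi_{O_{k+1}}$ in measure and $\sigma_k=\chi_{A_k}y_k^+\to\hat\sigma_k$ in $L^2$. Hence
$$\delta_k-\hat\delta_k=\beta G_{A_{k+1}}\bigl(\sigma_k-\hat\sigma_k-(\chi_{A_{k+1}}-\chi_{O_{k+1}})\hat\delta_k\bigr)\to0$$
in $H^1_0(\Omega)$, which completes the induction.

In particular $\rho_1\to\beta|D_1^*|$, and
$$\alpha_N=\beta\langle\sigma_N,\delta_N\rangle\to\beta^2\langle\hat\sigma_N,G\hat\sigma_N\rangle\ge c_*\beta^2\Bigl(\int_\Omega\hat\sigma_N\Bigr)^2>0.$$
Combining this with (5.3) and (5.5), and letting $\theta\to1$, proves (5.1). □

*Proof of the lower bound in Theorem 2.1* Here $d=2$ and $\beta$ is fixed. Fix $\eta\in(0,1)$, and choose $J$ congruent closed squares in $\Omega$ with disjoint interiors and total area at least $(1-\eta)|\Omega|$. In this proof, constants may depend on $\beta$ and on these squares. On their union, the kernel of $G_\Omega=(-\Delta+\beta)^{-1}$ satisfies the standard interior bounds
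$$G_\Omega(x,x')\ge c,\qquad G_\Omega(x,x')\ge\frac1{2\pi}\log\frac1{|x-x'|}-C.\tag{5.6}$$

Divide each square into $\nu^2$ equal open squares, where $\nu$ is the least integer with $N:=J\nu^2\ge n+2$. Then $N=n+O(\sqrt n)$. List the small squares as $D_1^*,\dots,D_N^*$, one large square after another, running through the rows in alternating directions.

With at most $J-1$ exceptions, consecutive small squares share a side, so their union has diameter at most $CN^{-1/2}$. Since $p_l\ge\beta G_\Omega\chi_{D_l^*}$, (5.6) gives, for these pairs and large $N$,
$$\pi_l\ge\beta\,\frac{(1-\eta)|\Omega|}N\cdot\frac{\log N-C}{4\pi}=(1-\eta)\,b\,\frac{\log N-C}N.$$
For the exceptional pairs, $\pi_l\ge c/N$. By (5.1),
$$W_n\ge W_{N-2}\ge cN^{-2J}\Bigl((1-\eta)\,b\,\frac{\log N-C}N\Bigr)^{2(N-J)}.$$
Since $N=n+O(\sqrt n)$, the lower limit in (2.5) is at least $(1-\eta)b$. Let $\eta\to0$. □

For Theorem 2.2, the constants must be independent of $\beta$. Fix a closed cube $Q\subset\Omega$ of side $\ell$.

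**Proposition 5.2** *Let $b\ge1$, let $\nu\ge4$ be an integer, and put $r=\ell/(4\nu)$ and $\xi=r\sqrt\beta$. There is an integer $N$ such that*
$$N\ge\nu^d\max\Bigl(1,\frac{c\,\xi}{\log(e+\xi)}\Bigr),\qquad W_{N-2}\ge\exp\bigl(-C\nu^d\log(e+\nu^d/b)\bigr).$$

*Proof* Note that $\xi$ is a constant multiple of $(b/\nu^d)^{1/d}$. Divide $Q$ into $\nu^d$ cubic cells of side $4r$, and order them so that consecutive cells share a face. Place an open ball of radius $r$ at the centre of each cell. The sets $D_l^*$ will exhaust these balls in order, with $D_1^*$ equal to the whole first ball. Since $b\ge1$, the factor before the product in (5.1) is at least $c\nu^{-d}$.

Suppose that $D_l^*$, $l\ge2$, is the first set in the ball $B_r(z)$. The function $p_l$ is nonnegative and continuous. It is harmonic in the interior of the union of this cell and the preceding one, outside $\overline{B_r(z)}$. The preceding ball is compactly contained in that region, and the configuration is fixed up to similarity. Comparison with the harmonic measure of $\partial B_r(z)$ gives
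$$\pi_l\ge c\min_{\partial B_r(z)}p_l.\tag{5.7}$$
We distinguish two cases, using a large constant $\xi_0$ that depends only on $d$.

*Case 1: $\xi\le\xi_0$.* Let the sets $D_l^*$ be the balls themselves, so that $N=\nu^d$. Let $\psi\in H^1_0(B_{2r}(z))$ solve $-\Delta\psi=\chi_{B_r(z)}$. Then $\psi\le2r^2$, and by scaling $\psi\ge cr^2$ on $\partial B_r(z)$. The function $\beta\psi/(1+2\xi^2)$ is a subsolution of the equation for $p_l$ in $B_{2r}(z)$. By (5.7), $\pi_l\ge c\xi^2/(1+2\xi^2)$. Hence $\log(1/\pi_l)\le C\log(e+\nu^d/b)$, and (5.1) gives the claim.

*Case 2: $\xi>\xi_0$.* Put
$$m=\Bigl\lfloor\frac{\xi}{4\log\xi}\Bigr\rfloor,\qquad t=\frac{2d+\log m}{\sqrt\beta}.$$
If $\xi_0$ is large, then $m\ge2\cdot4^{d+1}$ and $mt\le r/2$. Cut every ball except the first into $m$ outer shells of thickness $t$ and a core. List the pieces from the outside inwards. Then $N=1+(\nu^d-1)(m+1)\ge\nu^dm/2$.

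Let $D_l^*$ be a shell or core with centre $z$ and outer radius $\varrho\in[r/2,r]$, and write $s=|x-z|$. In the region $\varrho-t<s<2r$, the function $1-p_l$ is at most $1$ and solves $(-\Delta+\beta\chi_{\{s<\varrho\}})(1-p_l)=0$. We compare it with $H_1+H_2$, where
$$H_1=\frac{\cosh(\sqrt\beta\,(\varrho-s)^+)}{\cosh(\sqrt\beta\,t)},\qquad H_2=\frac{4^d}r\begin{cases}t+(s-\varrho+t)^2/t,&s\le\varrho,\\[1mm]2t+2\int_\varrho^s(\varrho/s')^{d-1}ds',&s\ge\varrho.\end{cases}$$
Both functions are positive and $C^1$, and they are harmonic for $s>\varrho$. For $\varrho-t<s<\varrho$, we have $\Delta H_1\le\beta H_1$ because $H_1$ decreases in $s$. On the same set,
$$\Delta H_2\le\frac{4^d}r\cdot\frac{2d}t\le\beta H_2,$$
because $\beta t^2\ge2d$. Finally, $H_1=1$ at $s=\varrho-t$, and $H_2\ge1$ at $s=2r$. The maximum principle gives $1-p_l\le H_1+H_2$. In particular,
$$1-p_l\le2e^{-\sqrt\beta\,t}+\frac{4^{d+1}t}r\le\frac{4^{d+1}}m\le\frac12\qquad\text{for }\varrho\le s\le\varrho+t.$$

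For the outermost shell of a ball, (5.7) now gives $\pi_l\ge c$. For each of the other $m$ pieces, $\pi_l\ge1-4^{d+1}/m$. The product of the $\pi_l$ over one ball is therefore bounded below by a positive constant. By (5.1), $W_{N-2}\ge e^{-C\nu^d}$. □

*Proof of the lower bound in Theorem 2.2* Let $C$ be the constant in Proposition 5.2, and fix $\varepsilon\in(0,1)$ with $C\varepsilon<1$. Let $\nu$ be the largest integer with
$$\nu^d\le\frac{\varepsilon L}{\log(e+L/b)}.$$
Since $b\ge1$, we have $\nu\ge4$ for $L\ge L_0$, where $L_0$ depends only on $\Omega$. As $\nu^d\le L$, Proposition 5.2 gives $W_{N-2}\ge e^{-C\varepsilon L}>e^{-L}$. Hence $\mathcal N(L)>N-2\ge N/2$.

If $L\ge b$, then $N\ge\nu^d\ge cL/\log(eL/b)$. If $L\le b$, then $\nu^d$ is comparable to $L$ and $\xi$ is comparable to $(b/L)^{1/d}$, so $N\ge cL(b/L)^{1/d}/\log(eb/L)$. In both cases $N\ge c\,\Phi(L,b)$. □

An infinite version of (5.2) shows that, without further assumptions, no order of convergence greater than one holds even for a fixed problem.

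**Proposition 5.3** *Let $d=2$ and $\gamma>0$. There are $f_1,\bar\lambda\in L^\infty(\Omega)$ and a starting point such that, with $f_2=0$ and $g=0$,*
$$\log(1/E_k)\sim2k\log k\qquad(k\to\infty).$$

*Proof* Constants may depend on $\beta$ here. Choose disjoint sets $D_1^*,D_2^*,\dots\subset Q$ with $|D_l^*|=c/(l\log^2(l+1))$, and let $O$ be their union. Define $O_l$, $\pi_l$, $\hat\sigma_l$ and $\hat\delta_l$ as in Proposition 5.1, with $\theta=1/2$. Define $\hat y_1$ on $O$ as before, but set $\hat y_1=2$ outside $O$.

Since $G$ maps $L^2$ boundedly into $L^\infty$, we have $\|\hat\delta_l\|_\infty\le C|D_l^*|^{1/2}\|\hat\delta_{l-1}\|_\infty$. So $\sum\|\hat\delta_l\|_\infty<\infty$, and $\hat y_1$ is bounded. Also $\hat y_1\le1$ on $O$. Take $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ on $Q$, and put
$$\bar\lambda=-\gamma\hat y_1,\qquad f_1=\mu_1\beta\chi_O\hat y_1,\qquad u_1^{(0)}=-2\zeta,\qquad u_2^{(0)}=0.$$
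Then $A_1=O$, $w_1=0$ and $y_1=\hat y_1$. By (5.4) and induction, $A_k=O_k$ and $\sigma_k=\hat\sigma_k$ for all $k$.

The first bound in (5.6), applied on $Q$, gives $\pi_l\ge c|D_l^*|$. By (5.3),
$$E_k\ge\rho_k\ge c\prod_{l\le k}(c|D_l^*|)^2=e^{-(2+o(1))k\log k}.$$
The opposite inequality follows from (2.4). □

## 6 Finite element discretization

Let $\Omega\subset\mathbb R^2$ be a polygon, and discretize Algorithm 1 by continuous linear finite elements. We represent $\lambda$ and $\bar\lambda$ by values at the interior nodes, so that the active sets are sets of nodes. All $L^2$ products involving the multiplier, including the one in $E_k$, are evaluated by the vertex quadrature rule. Errors are measured against the solution of the discrete regularized problem.

**Proposition 6.1** *Suppose that the stiffness matrix has nonpositive off-diagonal entries, as it does when no triangle is obtuse. Then the discrete iteration satisfies (2.4) with $b$ replaced by $4b$, for all data and all starting points.*

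*Proof* The stiffness matrix plus any nonnegative diagonal matrix has an entrywise nonnegative inverse. The proofs of Propositions 3.1, 3.2, 4.1 and 4.2 use only this maximum principle, pointwise inequalities and Hilbert space algebra. They therefore apply with the quadrature inner product and the corresponding discrete eigenvalues $\omega_p^h$. We put $\omega_p^h=\infty$ when $p$ exceeds the number of interior nodes.

If $v$ is linear on a triangle $T$ with vertex values $v_1,v_2,v_3$, then
$$\int_Tv^2\,dx=\frac{|T|}{12}\Bigl(\sum v_i^2+\bigl(\sum v_i\bigr)^2\Bigr)\ge\frac14\cdot\frac{|T|}3\sum v_i^2.$$
The min–max principle gives $\omega_p^h\ge\omega_p/4$, so $\beta/\omega_p^h\le4\beta/\omega_p$. The proof of (2.4) now applies with $4b$ in place of $b$. □

This bound does not depend on the mesh size, and it requires neither shape regularity nor strict complementarity.
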